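# Sparseness-Enforcing Projections with an Optimal Number of Scans

Claude

*Autonomous unpublished manuscript*

**Abstract.** The projection onto a level set of Hoyer's sparseness measure can be computed in a few registers by scanning the input repeatedly. Bisection spends up to one scan on each of the $w$ bits of the entries, and it runs in linear time when $w$ is regarded as a constant. This paper determines how many scans the problem requires. For $n$ entries and $s$ bits of memory, the answer is $\Theta(\sqrt{w/\log s})$ throughout the range $w\log s\le\log^2 n$. In particular, a randomized algorithm with a constant number of words finds the exact projection in expected time $O(n\sqrt{w/\log w})$. For words of logarithmic length, the number of scans is of the order of the square root of the number needed for an $L_0$ projection. The matching lower bound holds for every reading order that does not depend on the data. It is further shown that no algorithm with read-only input achieves linear time with a constant number of such words, even with unrestricted random access.

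## 1 Introduction

Many learning algorithms keep their parameters or code words sparse by projecting them onto a set of sparse vectors after each update. The projection then lies in the innermost loop, and its cost limits the size of the problems that can be handled. When vectors are long and memory is scarce, that cost is governed by how often the vector has to be read.

### 1.1 Sparseness Measures and Projections

Hoyer (2004) measures the sparseness of a nonzero $x\in\mathbb R^n$ by
$$\sigma(x)=\frac{\sqrt n-\|x\|_1/\|x\|_2}{\sqrt n-1}.$$
Up to signs and scale, enforcing a prescribed value $\sigma^*$ means projecting a non-negative vector onto
$$T=\{y\in\mathbb R^n_{\ge0}:\ \|y\|_1=\lambda_1,\ \|y\|_2=\lambda_2\}.$$
We write $k=\lambda_1^2/\lambda_2^2\in(1,n)$, so that $\sigma^*=(\sqrt n-\sqrt k)/(\sqrt n-1)$.

Thom, Rapp and Palm (2015) showed that the projection is a rescaled soft-shrinkage of $x$. They locate the shrinkage offset by bisection, at one scan of $x$ per step, and finish with a closed-form expression. Their algorithm does not write to $x$ until the offset is known. Because finite machine precision bounds the number of steps, they obtain linear time and constant space.

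### 1.2 Scans, Space and Precision

We ask how much of this dependence on the precision is unavoidable. Let the entries of $x$ be integers in $[0,2^w)$, where $w\ge\log n$, and let $k$ be a ratio of $O(w)$-bit integers. Logarithms are binary. The input is read-only and the algorithm has $s\ge w$ bits of memory. *Constant space* means $s=O(w)$.

A *scan* reads $x_1,\dots,x_n$ in order. More generally, an algorithm is *oblivious* if the sequence of positions it reads depends only on its random bits. Our upper bound on time refers to a word RAM with unit-cost arithmetic and random words. Our lower bounds count only reads and allow arbitrary computation between them.

### 1.3 Contributions of this Paper and Related Work

We give an algorithm with $O(\sqrt{w/\log s})$ scans and a matching lower bound for oblivious algorithms. For arbitrary algorithms with constant space and $w=\Theta(\log n)$, we prove a time bound of $\Omega(n\log\log n/\log\log\log n)$.

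The projection algorithms of Hoyer (2004), Potluru et al. (2013) and Thom and Palm (2013) use linear memory. Bisection, with up to $w$ scans, was applied to the simplex by Liu and Ye (2009) and to intersections of norm balls by Yu et al. (2012). Liu et al. (2019) combine it with secant and Newton steps and report worst-case time $O(n\log n)$. Random pivots, as used for the simplex by Duchi et al. (2008), lead to $O(\log n)$ scans. With constant space and $w=\Theta(\log n)$, these guarantees amount to $O(\log n)$ scans, whereas ours is $O(\sqrt{\log n/\log\log n})$. Pivoting and closed-form steps are thus familiar. Our gain comes from using the first to accelerate the second.

The closest lower bounds concern other problems. Projecting onto a level set of the $L_0$ pseudo-norm is a selection problem, for which $p$ scans need about $n^{1/p}$ memory (Munro and Paterson 1980; Guha and McGregor 2009). Planar linear programming behaves similarly (Chan and Chen 2007; Assadi et al. 2019). For Hoyer's measure and $w=\Theta(\log n)$, the corresponding quantity turns out to be $n^{\Theta(1/p^2)}$.

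Chan (2010) proved a superlinear time bound for selection by comparisons, and Beame et al. (2015) proved one for oblivious algorithms. The latter also explain why the general methods of Ajtai (2002) and Beame et al. (2003) fail when a guessed answer can be checked in one scan, as it can here.

Our hard inputs use nested subproblems and mirrored pairs of entries, as the lower bounds for selection do. Our analysis builds on an idea of Viola and Wigderson (2009) for pointer jumping, namely sharing one message among many runs of a protocol. Their bound deteriorates exponentially with the number of levels. We develop an entropy argument that loses only a polynomial factor and extends to data-dependent reads.

Section 2 presents the algorithm, Sect. 3 the lower bounds, and Sect. 4 a discussion. The proofs are in the appendix.

## 2 Projections with Few Scans

This section first reduces the projection to a search for one integer. It then identifies search intervals on which the problem is well conditioned and shows how to shrink them quickly.

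### 2.1 Representation of the Projection

Write $\xi_+=\max(\xi,0)$ and
$$\ell_1(\alpha)=\sum_i(x_i-\alpha)_+,\qquad \ell_2(\alpha)^2=\sum_i(x_i-\alpha)_+^2,\qquad d(\alpha)=|\{i:x_i>\alpha\}|.$$
Following Liu et al. (2019), we use the auxiliary function $F=\ell_1^2-k\ell_2^2$. It is continuous, and away from the entries of $x$,
$$F'=-2\ell_1\cdot(d-k).\tag{1}$$

Call $x$ *regular* if $F(0)>0$ and fewer than $k$ entries equal the maximum $x_{\max}$. Other inputs are recognized in one scan and need no search. If $F(0)\le0$, formula (2) below applies with all indices. If at least $k$ entries are maximal, any point of $T$ supported on them is a projection.

We use the following known result (Thom et al. 2015, Theorem 1; Liu et al. 2019, Propositions 3.3 and 3.4).

**Representation Theorem.** *For regular $x$, the function $F$ has exactly one zero $\alpha^*$ in $[0,x_{\max})$. On this interval it is positive before $\alpha^*$ and negative after it. The projection onto $T$ is the positive multiple of $((x_i-\alpha^*)_+)_i$ with Euclidean norm $\lambda_2$. If $d$, $\Sigma_1$ and $\Sigma_2$ are the number, the sum and the sum of squares of the entries above $\alpha^*$, then*
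$$\alpha^*=\frac1d\left(\Sigma_1-\sqrt{\frac{k(d\Sigma_2-\Sigma_1^2)}{d-k}}\right).\tag{2}$$

A *cut-off* is an integer $a$ such that $x_i>a$ holds exactly when $x_i>\alpha^*$. Given a cut-off, one more scan yields the projection in closed form. Conversely, an algorithm that reports which coordinates of the projection vanish gives a cut-off with $n$ more reads and one more word. We therefore take finding a cut-off as the task.

### 2.2 Tame Brackets

A *bracket* is an interval $[a,b)$ with integer ends that contains $\alpha^*$. Its width is $W=b-a$. The entries with $a<x_i<b$ are *inner*, and $m$ denotes their number. If $m=0$, then $a$ is a cut-off.

To *test* an integer $y$ is to decide whether $y\le\alpha^*$ and to shrink the bracket accordingly. For $y\ge0$, this inequality is equivalent to $\ell_1(y)>0$ and $F(y)\ge0$. A test thus takes one scan and constant space.

By (1), the slope of $F$ on a bracket is controlled by the *excess*
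$$e=|\{i:x_i\ge b\}|-k.$$
A bracket is *tame* if
$$\ell_1(a)\le2\ell_1(b)\qquad\text{and}\qquad m\le e/w.$$
Every bracket inside a tame one is tame. The excess can be tiny compared with $k$, so finding a tame bracket might seem to require nearly exact selection of the $k$-th largest entry. Lemma 4 in the appendix removes this obstacle: when $d(\alpha^*)-k$ is small, few entries lie just above $\alpha^*$.

### 2.3 Projection Algorithm

On a tame bracket, ignoring the inner entries moves the zero of $F$ by only $O(Wm/e)$. Once $m/e\le2^{-\tau}$, each closed-form step therefore gains about $\tau$ bits. Reaching this ratio takes about $\tau/\log s$ rounds with $s^{\Omega(1)}$ pivots each. Balancing $w/\tau$ against $\tau/\log s$ suggests
$$\tau=\lceil\sqrt{w\log s}\,\rceil,\qquad P=\lfloor s^{1/4}\rfloor.$$
Constant space cannot hold $P$ pivots at full precision, so they are stored and evaluated with $O(\tau)$ bits each.

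**Algorithm 1.** One round on a tame bracket with $m\ge1$.

1. Compute $m$, $F(a)$ and $F(b)$, as well as the number, sum and sum of squares of the entries $x_i\ge b$. Let $\gamma$ be the least power of two with $\gamma\ge\max(1,2^{-\tau}W)$.
2. Choose pivots $p$ and estimates $\hat u_\nu(p)$ of $u_\nu(p)=\sum_{x_i\text{ inner}}(x_i-p)_+^\nu$ for $\nu=1,2$:
   - (a) If $m\le2^{-\tau}e$, every integer in the bracket is a pivot, and $\hat u_\nu=0$.
   - (b) Otherwise, draw $P$ inner entries uniformly and independently, and round them down to the grid $a+\gamma\mathbb Z$ to obtain the pivots. In another scan, keep each inner entry independently with probability $\theta=\min(1,s4^\tau/m)$. Put $\hat u_\nu(p)=\theta^{-1}\sum_{\text{kept}}(\tilde x_i-p)_+^\nu$, where $\tilde x_i$ is $x_i$ rounded down to the grid.
3. Let $\hat F(p)$ be $F(p)$ with $\hat u_\nu$ in place of $u_\nu$. Include $a$ and $b$ as pivots, with $\hat F=F$ there. Find consecutive pivots $p<p'$ with $\hat F(p)\ge0>\hat F(p')$.
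4. Test $p\pm12\gamma$, $p'\pm12\gamma$ and $\lfloor(a+b)/2\rfloor$.

Only exact tests change the bracket. Randomness therefore affects the running time but never the correctness of the result.

**Theorem 1.** *Let $\log n\le w\le s\le2^w$. A cut-off of a regular input can be found with $O(s)$ bits of memory and an expected number of $O(\sqrt{w/\log s})$ scans. For $s=w$, the expected time is $O(n\sqrt{w/\log w})$.*

## 3 Lower Bounds for Sparseness-Enforcing Projections

This section shows that Theorem 1 is optimal for scans, and that random access does not restore linear time.

### 3.1 Oblivious and Unrestricted Algorithms

In both theorems below, $c>0$ is an absolute constant, $n$ is sufficiently large, $s\ge w\ge\log n$, and $k$ is any integer with $2\le k\le n/2$. These values of $k$ approximate every $\sigma^*\in[0.3,1)$ to within $O(n^{-1/2})$. The algorithm has $s$ bits of memory and finds a cut-off of each regular input with probability at least $2/3$.

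**Theorem 2.** *If the algorithm is oblivious, its worst-case number of reads is at least*
$$\left(c\min\left\{\sqrt{\frac w{\log s}},\ \frac{\log n}{\log s}\right\}-1\right)n.$$

**Theorem 3.** *Let $S=s/\log n$. Without any restriction on the order of the reads, their worst-case number is at least*
$$\left(\frac{c\log\log n}{\log(S\log\log n)}-1\right)n.$$

An error-free algorithm can be stopped at three times its expected cost, so both bounds also hold for expected cost, up to a factor of three.

Hence, if $w\log s\le\log^2n$ and $s/w$ exceeds a suitable constant, the optimal number of scans is $\Theta(\sqrt{w/\log s})$. For $w=\Theta(\log n)$, constant space requires $\Theta(\sqrt{\log n/\log\log n})$ scans, and memory $n^\eta$ with $0<\eta<1$ requires $\Theta(\eta^{-1/2})$. By Theorem 3, linear time at this word length requires $(\log n)^{\Omega(1)}$ words.

### 3.2 Pointer Jumping in the Auxiliary Function

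Consider a complete tree whose inner nodes lie on levels $1,\dots,h$. Each inner node has $B=rt$ children, numbered from zero, and carries $r$ *shares* with values in $\{0,\dots,t-1\}$. The sum of its shares points to one child. An assignment $z$ of values to all shares thus selects a path from the root to a leaf.

We represent each share by two entries of $x$ that move in opposite directions as its value changes. Such a pair shifts the offset only when the offset lies between its two entries. Nesting the pairs makes $\alpha^*$ identify the selected leaf. Slopes can be as large as the size $B^h$ of the tree, so each level consumes about $h\log B$ bits. With $B=s^{O(1)}$, a word accommodates about $\sqrt{w/\log s}$ levels.

### 3.3 Cloning of Runs

A fast algorithm can be cut into $h$ phases such that phase $j$ misses a share of the selected node on level $j$. Resampling missed shares, conditionally on the memory contents, produces several runs that are in the same state but continue into different subtrees. One state cannot describe all these subtrees. Repeating this on every level shows that the final state cannot identify the leaf.

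For Theorem 3, one must also find shares that all runs miss simultaneously. This limits the number of runs and accounts for the weaker bound.

## 4 Conclusions

The number of scans needed for a sparseness-enforcing projection grows roughly with the square root of the precision. This is compatible with the theorem of Thom et al. (2015), which treats the precision as fixed. When the word length grows as $\log n$, linear time and constant space cannot be attained together on read-only input. Both lower bounds also hold for the projection onto a simplex, by omitting the entries appended in Lemma 7.

The lower bounds do not cover algorithms that use the input array as scratch space. We leave open the gap between Theorems 1 and 3 for unrestricted access, and whether Theorem 1 holds deterministically. Our results are asymptotic, and we claim no practical speed-up for 64-bit words.

## Appendix: Technical Details and Proofs for Sections 2 and 3

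### Finding a Tame Bracket

For Theorem 1 we may assume that $w$ exceeds a suitable constant, since bisection suffices otherwise.

**Lemma 4.** *If $b>\alpha^*$ and $\ell_1(\alpha^*)\le2\ell_1(b)$, then at most $4(d(\alpha^*)-k)$ entries lie in $(\alpha^*,b)$.*

*Proof.* Let $y_i=x_i-\alpha^*$ range over the entries above $\alpha^*$, and put $\mu=\ell_1(\alpha^*)/k$. Then $\sum y_i=k\mu$, and $F(\alpha^*)=0$ gives $\sum y_i^2=k\mu^2$. Hence
$$\sum(1-y_i/\mu)^2=d(\alpha^*)-k.\tag{3}$$
Let $\Delta=b-\alpha^*$. From $(y-\Delta)_+\le y^2/(4\Delta)$ we obtain
$$k\mu/2\le\ell_1(b)\le k\mu^2/(4\Delta),$$
so $\Delta\le\mu/2$. Every entry in $(\alpha^*,b)$ thus contributes at least $1/4$ to (3). ∎

**Lemma 5.** *Let $q\in\{3,w\}$. A tame bracket or a cut-off can be found with $O(qw)$ bits and an expected number of $O(\log w/\log q)$ scans.*

*Proof.* Up to $q$ numbers can be tested in one scan. Suppose they are independent, uniformly drawn inner entries. On either side of $\alpha^*$, the $i$-th nearest inner entry remains inner with probability at most $(1-i/m)^q$. Summing over $i$ gives, for any number $q$ of draws,
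$$\mathbb E[\text{number of remaining inner entries}]\le\frac{2m}{q+1}.\tag{4}$$

*A thinning procedure.* Take a bracket $[a,b)$ with $\rho$ inner entries above $\alpha^*$. The number $\rho$ is unknown to the algorithm. We show how to reach a cut-off or a bracket with $m\le\rho/(8w)$, with probability $1-O(1/w)$.

For $0\le j<w$, let $y_j$ be the maximum of a fresh sample that keeps each inner entry of this bracket independently with probability $2^{-j}$. Let $y_j=a$ if the sample is empty, and let $y_w=a$. These numbers are generated only when needed.

If $y_0\le\alpha^*$, then $y_0$ is a cut-off. Otherwise, a $(q+1)$-ary search finds $j$ with $y_j>\alpha^*\ge y_{j+1}$. The search merely maintains two indices with opposite test results, so it needs no monotonicity.

For each index $i$, each of the following events has probability at most $w^{-2}$:

- $y_i>\alpha^*$ although $2^i>w^2\rho$, by a union bound;
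- more than $w^22^i$ inner entries exceed $y_i$, by Markov's inequality.

If none of them occurs, the new bracket has $m\le2w^4\rho$. By (4), a further $O(\log w/\log q)$ rounds of random tests bring the expectation of $m$ below $\rho/w^2$. Markov's inequality gives the claim.

*First condition.* Thin the bracket $[0,2^w)$, for which $\rho=d(\alpha^*)$. Let $b_0$ be the new right end and $D=|\{i:x_i\ge b_0\}|$. Then $m\le d(\alpha^*)/2\le(D+m)/2$, so $d(a)=D+m\le2D$.

Next find the least $j\ge0$ with $b_0-2^j\le\alpha^*$, again by $(q+1)$-ary search. If $j\le1$, the bracket has width one and yields a cut-off. Otherwise, one more test gives $W\le2^{j-2}\le(b_0-b)/2$. Consequently
$$\ell_1(a)-\ell_1(b)\le2DW\le D(b_0-b)\le\ell_1(b).$$

*Second condition.* Lemma 4 now gives $\rho\le4(d(\alpha^*)-k)$. After a second thinning,
$$m\le\frac{d(\alpha^*)-k}{2w}\le\frac{e+m}{2w},$$
and therefore $m\le e/w$.

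Tameness is checked in one scan. If the check fails, which has probability $O(1/w)$, we start again. ∎

### Analysis of the Projection Algorithm

**Lemma 6.** *Let $[a,b)$ be tame with $m\ge1$, let $0<\gamma\le W$, and let $p\in[a,b]$. Suppose that*
$$|\hat u_\nu(p)-u_\nu(p)|\le3e\gamma W^{\nu-1}\qquad(\nu=1,2).\tag{5}$$
*If $\hat F(p)\ge0$, then $\alpha^*\ge p-12\gamma$. If $\hat F(p)<0$, then $\alpha^*<p+12\gamma$.*

*Proof.* Put $\ell=\ell_1(b)$. We have $(e+k)W\le\ell_1(a)-\ell_1(b)\le\ell$, so $e\gamma\le\ell$ and $kW\le\ell$. Since $\ell_1(p)\le2\ell$,
$$|\hat F(p)-F(p)|\le3e\gamma(4\ell+3e\gamma)+3e\gamma kW\le24e\gamma\ell.$$
By (1), $F$ decreases at rate at least $2e\ell>0$ on $[a,b]$. Both claims follow. ∎

*Proof of Theorem 1.* Apply Lemma 5 with $q=w$ if $s\ge w^2$, and with $q=3$ otherwise. In both cases this takes $O(s)$ bits and $O(\sqrt{w/\log s})$ expected scans. Then repeat Algorithm 1 until $m=0$. A round takes $O(1)$ scans. Note that $\log s\le\tau\le w$.

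*Memory.* In case (a), the pivots are not stored, and step 3 is a bisection that does not read the input. In case (b), we draw the entries with $P$ reservoirs that share one counter. At the $i$-th inner entry, each reservoir is overwritten with probability $1/i$ by that entry's grid index, which has at most $\tau$ bits.

In units of $\gamma^\nu$, each term $(\tilde x_i-p)_+^\nu$ is an integer of size at most $4^\tau$. We abandon the round if more than $s^24^\tau$ entries are kept, which has probability at most $1/s$. Each sum then needs $O(\tau)$ bits. The total is $O(w+P\tau)=O(s)$.

*Accuracy.* In case (a), (5) holds because $u_\nu\le mW^\nu\le e\gamma W^{\nu-1}$. In case (b), rounding causes a bias of at most $2m\gamma W^{\nu-1}$. The variance of an estimate is at most
$$mW^{2\nu}\,\frac{1-\theta}{\theta}\le\frac{(m\gamma W^{\nu-1})^2}{s}.$$
By Chebyshev's inequality and $m\le e$, (5) holds at all pivots with probability at least $1-2P/s$.

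*Progress.* If (5) holds, Lemma 6 gives $\alpha^*\in[p-12\gamma,p'+12\gamma)$. After step 4, the bracket either has width at most $24\gamma$ or lies in $[p+12\gamma,p'-12\gamma)$.

The second alternative can occur only in case (b), and the bracket then contains none of the drawn entries. Its inner entries are thus among those that would survive tests of all $P$ drawn entries. By (4), these number at most $m/\sqrt P$, except with probability $2/\sqrt P$.

Hence, with probability at least $1/2$, a round achieves one of the following:

- it reduces $W$ to at most $\max(24,\,48\cdot2^{-\tau}W)$;
- it starts with $m/e>2^{-\tau}$ and divides $m/e$ by at least $\sqrt P$.

The ratio $m/e$ is at most one and never increases, so the second event occurs $O(\tau/\log s)$ times. After $O(w/\tau)$ events of the first kind we have $W\le24$, and five midpoint tests finish the search. The expected number of rounds is therefore $O(\sqrt{w/\log s})$.

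*Time.* Let $s=w$. The scans in Lemma 5 take expected time $O(n)$ each. A round takes expected time $O(n+mP+P^2+w)$. This is $O(n)$, because $1\le m\le n/w$. ∎

### Construction of the Hard Inputs

For a multiset $X$, write $\phi_X(\alpha)=\sum_{y\in X}(y-\alpha)_+$. We first reduce the equation for the simplex projection to the equation $F=0$.

**Lemma 7.** *Let $X$ consist of non-negative integers with maximum $R$, at most $M$ of them nonzero. Let $\phi_X(\beta)=\lambda$, where $\lambda\ge1$ is an integer and $1\le\beta\le R-1$. Put $Q=2MR$ and $L=\lambda Q^2$. For an integer $k\ge2$, append to $X$ the entries $L+\lambda Q$ and $L-\lambda Q$, and $k-2$ copies of $L$. The resulting vector is regular, and $|\alpha^*-\beta|<1/2$.*

*Proof.* The appended entries exceed $R$, and the maximum is unique. For $0\le\alpha\le R$, put $\phi=\phi_X(\alpha)$ and $\psi=\sum_{y\in X}(y-\alpha)_+^2$. Then
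$$\ell_1=k(L-\alpha)+\phi,\qquad \ell_2^2=k(L-\alpha)^2+2\lambda L+\psi,$$
and so
$$F(\alpha)/k=2L(\phi-\lambda)+\left(\phi^2/k-2\alpha\phi-\psi\right).$$
The last term has absolute value at most $3M^2R^2<L$. On $[0,R]$, the function $\phi_X$ decreases at rate at least one. Thus $F>0$ on $[0,\beta-1/2]$ and $F(\beta+1/2)<0$. ∎

Now take the tree of Sect. 3.2 with $t\ge4$. Put $M=B^h$ and $R_j=(16MB)^j$. Define $m_0=0$ and $m_j=2r+Bm_{j-1}$. Then $m_j$ is twice the number of shares in a subtree of height $j$, and $m_h\le M-1$.

**Lemma 8.** *Let $0\le j\le h$, and let $f$ be affine with zero $\alpha_0$ and slope $-D$, where $1\le D\le M-m_j$. Each share of a tree of height $j$ can be represented by two integers, depending only on that share and its value, so that the resulting multiset $X$ has the following properties.*

*(a) It lies in $[\alpha_0-R_j,\alpha_0+R_j]$, and its sum does not depend on the assignment.*

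*(b) The zero of $f+\phi_X$ lies in the same interval and depends only on the selected leaf. The zeros belonging to different leaves are at distance at least one.*

*Proof.* For $j=0$, take $X$ empty. For $j\ge1$, put
$$R'=R_{j-1},\qquad U=4MR',\qquad c^+=\lceil\alpha_0\rceil+UB,\qquad c^-=\lfloor\alpha_0\rfloor-2UB.$$
Represent a share of the root with value $v$ by $c^++Uv$ and $c^--Uv$. These numbers have constant sum and lie within $4UB=R_j$ of $\alpha_0$.

For $i=B-1,\dots,0$, in this order, define
$$f_i(\alpha)=f(\alpha)+r(c^+-\alpha)+Ui+\sum_{i'>i}\ \sum_{y\in X_{i'}}(y-\alpha).$$
Obtain the multiset $X_i$ for child $i$ by applying the induction hypothesis to $f_i$. This is legitimate because $f_i$ is affine, is independent of the assignment by (a), and has a slope whose absolute value lies in $[1,M-m_{j-1}]$.

Let $\zeta_i$ be the zero of $f_i$. From $f_{B-1}(\alpha_0)>0$ and $f_{B-1}(c^+)\le-U$ we get
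$$\alpha_0<\zeta_{B-1}\le c^+-4R'.$$
Moreover,
$$f_i(\zeta_{i+1})=-U+\sum_{y\in X_{i+1}}(y-\zeta_{i+1})\in[-5MR',-3MR'],$$
so $3R'\le\zeta_{i+1}-\zeta_i\le5MR'$. The intervals $[\zeta_i-R',\zeta_i+R']$ therefore lie in $(c^-,c^+)$, in increasing order, with gaps of at least $R'\ge1$. This proves (a).

If the root points to child $i$, then $f+\phi_X=f_i+\phi_{X_i}$ on the $i$-th interval. The right side has its zero there, and $f+\phi_X$ is strictly decreasing. This proves (b). ∎

Apply Lemma 8 with $j=h$ and $f(\alpha)=2R_h-\alpha$. Add one entry $R=4R_h$ and put $\lambda=2R_h$, so that $(R-\alpha)_+-\lambda=f(\alpha)$ on $[0,R]$. Pad with zeros to length $n-k$ and apply Lemma 7. The result is a regular vector whose offset $\alpha^*$ determines the selected leaf. Its entries are at most
$$2L=256M^2(16MB)^{3h}\le B^{18h^2}.$$

The entry $R$ and the $k$ appended entries get fixed positions. The other positions are grouped into $N=\lfloor(n-k-1)/2\rfloor\ge n/5$ pairs, called *slots*. A uniformly random injection, the *placement*, gives each share a slot for its two entries. All remaining entries are zero. The construction is admissible whenever
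$$20h^2\log B\le w\qquad\text{and}\qquad B^h\le N.\tag{6}$$

Given an algorithm, append a scan that computes $d$, $\Sigma_1$ and $\Sigma_2$ from its output. Whenever the algorithm succeeds, its final state now identifies the leaf. This enlarges $s$ by a constant factor, which affects only $c$, and we keep the letter $s$.

In both lower bounds we assume that the extended algorithm makes at most $h\lfloor N/2\rfloor$ reads, and we derive a contradiction. This shows that the original algorithm needs at least $(h/11-1)n$ reads. Under the assumption, the computation splits into $h$ *phases*, each reading from at most $N/2$ slots. If our choice of $h$ is zero, the asserted bound is trivial for small $c$.

### The Cloning Lemma

Fix the placement and the algorithm's random bits. Let $z$ be a random assignment, and let $\iota$ be side information, possibly correlated with $z$. Fix an integer $g\ge2$ and put $G_j=g^{j-1}$.

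An *ensemble of level $j$* consists of $\iota$ and a list of $G_j$ assignments, called *runs*, that agree on levels $j,\dots,h$. We write $Z_j$, $Z_{\ge j}$ and $Z_{>j}$ for their common values on the indicated levels. An ensemble determines the following objects.

- The *record* $K_j$ consists of $\iota$ and, for every run, its values on levels $1,\dots,j-1$ and its state at the start of phase $j$.
- A node on level $j$ is *active* if it lies on the path of some run. The record determines the active nodes.
- A slot is *unread* if no run reads from it in phase $j$.
- The set $V$ contains the first share in an unread slot of each active node that has such a share. The values of these shares form the vector $Y$.
- The *context* $C$ consists of $K_j$, $V$ and the values of $Z_{\ge j}$ outside $V$.

The pair $(C,Y)$ determines the ensemble. The states at the end of phase $j$ are functions of $C$ alone.

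The ensemble of level one is $(\iota,z)$. To pass from level $j$ to level $j+1$, put $Y^{(1)}=Y$ and draw $Y^{(2)},\dots,Y^{(g)}$ independently from the conditional law of $Y$ given $C$. Then concatenate the runs of the $g$ ensembles $(C,Y^{(i)})$. Two facts follow by induction:

- every run, together with $\iota$, has the law of $(z,\iota)$;
- the runs of level $j$ agree outside a set of at most $G_1+\dots+G_{j-1}<G_j$ shares.

The *deficiency* of $\kappa$ shares given some information is $\kappa\log t$ minus their conditional entropy. Let $J_j$ be the deficiency of $Z_{\ge j}$ given $K_j$.

**Lemma 9.** *Assume (6) and put $\varepsilon=1/(16h)$. Suppose that*

*(a) $J_1+2hs/g\le\varepsilon\log t$;*

*(b) $g\le\varepsilon\sqrt t$;*

*(c) on each level, with probability at least $1-\varepsilon$, every active node has a share in an unread slot.*

*Then no function of the final state equals the leaf selected by $z$ with probability $1/2$ or more.*

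*Proof.* We use Gibbs' inequality in the form
$$H(A)+\mathbb E\log\omega(A)\le\log\sum_a\omega(a)$$
for positive weights $\omega$. Let $v_j=\mathbb E|V|$ on level $j$.

*The missed shares have high entropy.* Fix $K_j$, and let $Z_{\ge j}$ comprise $\kappa$ shares. For each of its $t^\kappa$ conceivable values, phase $j$ can be simulated from the recorded states, which defines $V$ and $C$. Changing values in $V$ alters no read. Hence the values with a given context form a subcube with $t^{|V|}$ points, and these subcubes partition the cube.

Gibbs' inequality with weights $t^{|V|}$ gives $H(C\mid K_j)\le(\kappa-v_j)\log t$. By the chain rule,
$$H(Y\mid C)\ge v_j\log t-J_j.\tag{7}$$

*The deficiency per run grows slowly.* By the chain rule, $Z_{>j}$ has deficiency at most $J_j$ given $(K_j,Z_j)$. Revealing $V$ and the $G_j$ states at the end of phase $j$ adds at most $G_j(\log(r+1)+s)\le2G_js$.

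Now reveal $Y^{(2)},\dots,Y^{(g)}$ in turn. Given what was revealed before it, $Y^{(i)}$ has entropy at most $v_j\log t$. Knowing $Z_{>j}$ in addition is equivalent to knowing $(C,Y^{(1)},\dots,Y^{(i-1)})$, and the entropy of $Y^{(i)}$ is then $H(Y\mid C)$. By (7), each $Y^{(i)}$ thus reveals at most $J_j$ bits about $Z_{>j}$.

The revealed data determine $K_{j+1}$, because all $g$ copies of a run end phase $j$ in the same state. Therefore $J_{j+1}\le gJ_j+2G_js$. With (a),
$$J_j/G_j\le J_1+2hs/g\le\varepsilon\log t.\tag{8}$$

*The missed shares are hard to guess.* Suppose each share in $V$ is given a list of at most $g$ values, where the lists are independent of $Y$ given $C$. Let $\xi(Y)$ count the shares whose value is on their list. For fixed context and lists, (b) gives
$$\sum_y t^{\xi(y)/2}\le(t+g\sqrt t)^{|V|}\le\bigl(t(1+\varepsilon)\bigr)^{|V|}.$$
Gibbs' inequality yields
$$H(Y\mid C)+\tfrac12\,\mathbb E\xi\cdot\log t\le v_j\log t+2\varepsilon G_j.$$
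Condition (b) also implies $\log t\ge4$. With (7) and (8) we conclude that
$$\mathbb E\xi\le3\varepsilon G_j.\tag{9}$$

*Most runs follow different paths.* Let $n_j$ be the expected number of active nodes, so that $n_1=1$. By (c), $v_j\ge n_j-\varepsilon G_j$. Apply (9) to $Y^{(i)}$, with lists formed by $Y^{(1)},\dots,Y^{(i-1)}$. Different values of a share in $V$ select different children, so $n_{j+1}\ge g(v_j-3\varepsilon G_j)$. It follows that
$$v_h/G_h\ge1-4\varepsilon(h-1)-\varepsilon=\tfrac34+3\varepsilon.$$

*Conclusion.* Suppose the final state identifies the leaf with probability at least $1/2$. On level $h$, guess each share in $V$ as follows. Take the first run through its node, read the node's pointer off the leaf claimed by that run, and subtract the node's other shares.

These guesses are functions of $C$, and distinct wrong guesses come from distinct erring runs. The expected number of correct guesses is thus at least $v_h-G_h/2>3\varepsilon G_h$. This contradicts (9). ∎

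### Proofs of the Lower Bounds

*Proof of Theorem 2.* Put
$$r=w+3,\qquad g=32h^2s,\qquad t=(16hg)^2.$$
For $h\le s$ we have $B=s^{O(1)}$. So (6) holds for
$$h=\left\lfloor c'\min\left\{\sqrt{w/\log s},\ \log n/\log s\right\}\right\rfloor$$
with a small absolute constant $c'$.

Let $z$ be uniform. Once the random bits are fixed, each phase reads from a fixed set of at most $N/2$ slots. Call a node on level $j$ *exposed* if all its shares lie in the set of phase $j$. The placement exposes some node with probability at most $M2^{-r}\le1/8$.

Since $2/3-1/8>1/2$, we can fix the random bits and the placement so that no node is exposed and the algorithm succeeds for at least half of all $z$. Take $\iota$ constant. Then $J_1=0$, and conditions (a) to (c) of Lemma 9 hold. This is a contradiction. ∎

*Proof of Theorem 3.* Put
$$h=\left\lfloor\frac{\log\log n}{10\log(S\log\log n)}\right\rfloor,\qquad r=t=2^{\lfloor\log n/(40h^2)\rfloor},\qquad g=\left\lceil\frac{64h^2s}{\log t}\right\rceil.$$
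Then (6) holds. For large $n$ we have $g=O(h^4S)\le(S\log\log n)^5$. Hence $G:=g^h\le\sqrt{\log n}$ and $s\le g\log t\le\log^2n$.

Let $\delta=2^{-48h^2G}$. Then $\delta r\ge\sqrt r$, and $r$ grows faster than every power of $\log n$.

*Hiding the shares.* A *patch* prescribes the contents of at most $G$ slots. A *probe* consists of a phase number $j$ and at most $G$ pairs of a state and a patch. It executes phase $j$ from each listed state, on the input as modified by the corresponding patch. An access to a patched slot counts as a read of that slot. There are $2^{O(G^2s)}$ probes.

Call an input *typical* if every probe that leaves at least $\delta N$ slots unread leaves a share of every node unread.

Fix $z$, the random bits and a probe. Extend the probe so that it afterwards reads all remaining slots. Regard the empty slots as holding distinct dummies. Under a uniform placement, each newly read slot holds a uniformly random object among those not yet seen. The objects therefore appear in uniformly random order.

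The probability that no share of a given node is among the last $\lceil\delta N\rceil$ objects is at most $(1-\delta)^r\le\exp(-\sqrt r)$. By a union bound over probes and nodes, the input is typical with probability $1-o(1)$. We can thus fix the random bits and the placement so that at least half of all $z$ are *good*, meaning that the input is typical and the algorithm succeeds on it.

*The initial law.* Let $\iota=(\iota_1,\dots,\iota_h)$ be a list of slots, and let $\mathsf U_1$ be the uniform law of $(z,\iota)$. Let $\mathsf P_1$ be $\mathsf U_1$ conditioned on the event that $z$ is good and that, for every $j$, phase $j$ on $z$ does not read from slot $\iota_j$.

This event has probability at least $2^{-h-1}$. Hence the relative entropy satisfies $D(\mathsf P_1\|\mathsf U_1)\le h+1$, and $J_1\le h+1$ under $\mathsf P_1$. Conditions (a) and (b) of Lemma 9 follow for large $n$. It remains to verify (c).

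*Many slots stay unread.* Let $\mathsf P_j$ and $\mathsf U_j$ be the laws of the level-$j$ ensembles obtained from $\mathsf P_1$ and $\mathsf U_1$, each process using its own conditional laws.

By the chain rule, $D(\mathsf P_j\|\mathsf U_j)$ is a term for $C$ plus a term for $Y$ given $C$. Cloning multiplies only the second term by $g$, and forming the new ensemble cannot increase relative entropy. Therefore
$$D(\mathsf P_j\|\mathsf U_j)\le G(h+1).$$

Let $E$ be the event that fewer than $\delta N$ slots are unread and $\iota_j$ is one of them. Under $\mathsf U_j$, the list $\iota$ is uniform and independent of the runs. This follows by induction, because $Y$ and the part of $C$ other than $\iota$ are functions of the runs alone. So $\mathsf U_j(E)\le\delta$. Data processing applied to the indicator of $E$ gives
$$\mathsf P_j(E)\le\frac{D(\mathsf P_j\|\mathsf U_j)+1}{\log(1/\delta)}\le\frac{3hG}{48h^2G}=\varepsilon.$$
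Under $\mathsf P_j$, the slot $\iota_j$ is always unread. Hence at least $\delta N$ slots are unread with probability at least $1-\varepsilon$.

*Conclusion.* Under $\mathsf P_j$, the first run is typical, and every other run differs from it by a patch. The executions of phase $j$ by all runs thus form a probe on the first run's input. Whenever at least $\delta N$ slots are unread, every node therefore has a share in an unread slot.

This proves (c). Since the algorithm succeeds with probability one under $\mathsf P_1$, Lemma 9 gives a contradiction. ∎
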